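# NECESSARY CONDITIONS OF $L_1$-ACCURACY OF REGRESSION ESTIMATORS WITH EVEN WINDOW KERNELS: THE CRITICAL DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m_n$ be the kernel estimator of a regression function $m$ on $R^d$, with window size $h$ and an even kernel lying between two positive multiples of the indicator of a ball. Proofs of $L_1$-convergence show that $m$ varies little within a typical window. Does a small $L_1$ error force this, uniformly over all distributions? We prove that it does exactly when $d\le3$. If $E|Y|\le 1$ and the expected $L_1$ error is at most $\varepsilon$, then the mean oscillation of $m$ in the windows, and the bias at every smaller window size, are $O(\varepsilon^{1/3})$, $O(\varepsilon^{1/6})$ and $O((\log 1/\varepsilon)^{-3/2})$ for $d=1,2,3$ respectively. These orders are sharp. For $d\ge4$ there are distributions with $|Y|=1$ whose limiting error is arbitrarily small at window size $h$, but exceeds a fixed constant at $h/2$.

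## § 1. Introduction and Results

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of an $R^d\times R$-valued pair $(X,Y)$ with $E|Y|<\infty$. Write $F$ for the distribution of $X$ and $m(x)=E(Y|X=x)$. The Nadaraya–Watson estimator and its $L_1$ error are

$$m_n(x)=\sum_{i=1}^nY_iK\Big(\frac{X_i-x}{h}\Big)\Big/\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big),\qquad J_n(h)=\int|m_n-m|\,dF,$$

with $0/0=0$. In the whole paper $K$ is a Borel function such that

$$K(x)=K(-x),\qquad C_1I_{(\|x\|\le1)}\le K(x)\le C_2I_{(\|x\|\le1)},\tag{1.1}$$

where $C_1,C_2>0$ and the norm is the Euclidean or the maximum norm.

It is classical that $EJ_n(h_n)\to0$ if

$$h_n\to0\quad\text{and}\quad nh_n^d\to\infty\tag{1.2}$$

(see [1, 2]). Stone [3] showed that probability weights which are consistent for *all* responses $Y$ must be local. Sun [4] took up the inverse problem for a *single* distribution. Under density, moment and nondegeneracy assumptions, that paper derives (1.2) from $J_n(h_n)\to0$, and it interprets $h_n\to0$ as the requirement that only observations near $x$ be used.

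This is a statement about a limit. For one sample, the size of $h$ means something only in comparison with the distance over which $m$ varies. To make the comparison, put

$$p_r(x)=\int K\Big(\frac{u-x}{r}\Big)dF(u),\qquad T_r\varphi(x)=\frac1{p_r(x)}\int\varphi(u)K\Big(\frac{u-x}{r}\Big)dF(u),$$

noting that $p_r>0$ a.e. $(F)$. Define the *bias* and the *oscillation* at window size $r$ by

$$B(r)=\int|T_rm-m|\,dF,\qquad \Omega(r)=\iint|m(u)-m(x)|\,\frac{K((u-x)/r)}{p_r(x)}\,dF(u)\,dF(x).$$

Then $B(r)=\lim_nEJ_n(r)$ (Lemma 2), and $B(r)\le\Omega(r)$. Convergence proofs bound $\Omega$, and so ignore any cancellation inside a window. We ask whether an estimator can owe its accuracy entirely to such cancellation. In other words, *does a small $EJ_n(h)$ force a small $\Omega(h)$, whatever $n$, $h$ and the distribution may be?* A related question is whether a small bias stays small when the window is reduced.

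For ball averages with respect to Lebesgue measure, Ditzian and Runovskii [5] proved that the approximation error is equivalent to a $K$-functional. In that case $B(r)\le CB(h)$ for $r\le h$, in every dimension. For arbitrary $F$, the sharp $L_1$ bound for ball averages is known (Aldaz [6]), but we know of no converse inequality that is uniform in $F$.

The answer depends on the dimension. For $t>0$ let

$$\Phi_1(t)=t^{1/3},\qquad\Phi_2(t)=t^{1/6},\qquad\Phi_3(t)=[\log(2+1/t)]^{-3/2},\qquad\Phi_d(t)=1\quad(d\ge4),$$

and let $\Phi_d(0)=0$ for $d\le3$. The letters $c$ and $C$ denote positive constants depending only on $d,C_1,C_2$, which may change from line to line.

Our first theorem is the converse inequality. It needs no density and no smoothness.

**Theorem 1.** *Suppose that $d\le3$, $K$ satisfies* (1.1), *$E|Y|<\infty$ and $E|m(X)|\le M$, where $M>0$. Then for all $n\ge1$ and $0<r\le h$,*

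$$B(r)\le\Omega(r)\le CM\,\Phi_d\big(EJ_n(h)/M\big).\tag{1.3}$$

*The same holds with $B(h)$ in place of $EJ_n(h)$.*

The second theorem shows that these three orders cannot be improved, and that no such converse exists when $d\ge4$.

**Theorem 2.** *Suppose that $d\ge1$ and $K$ satisfies* (1.1). *For every $h>0$ and $0<\varepsilon<1$ there is a distribution with $|Y|=1$, under which $X$ has a bounded density of compact support, such that*

$$B(h)\le\varepsilon,\qquad \Omega(h)\ge c\,\Phi_d(\varepsilon),\qquad B(h/2)\ge c\,\Phi_d(\varepsilon).\tag{1.4}$$

Thus, among distributions with $|Y|\le1$ and $B(h)\le\varepsilon$, the supremum of $B(h/2)$ has the exact order $\Phi_d(\varepsilon)$ in every dimension. The densities in Theorem 2 are very uneven and depend on $\varepsilon$. A version for a single distribution is given in the final Remark.

The third theorem gives the form taken by the necessary conditions of [4] when the distribution may change with $n$. We write $S_{x,r}$ for the closed ball with center $x$ and radius $r$.

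**Theorem 3.** *Let $K$ satisfy* (1.1). *For each $n$, let the sample of size $n$ come from a distribution with marginal $F_n$, oscillation $\Omega_n$, $0\le Y\le1$ and $\operatorname{Var}(Y|X)\ge\sigma^2$, where $\sigma>0$ is fixed.*

(i) *If $d\le3$, then $J_n(h_n)\to0$ in probability if and only if*

$$\Omega_n(h_n)\to0\tag{1.5}$$

*and*

$$F_n\{x:\ nF_n(S_{x,h_n})\le t\}\to0\quad\text{for every }t>0.\tag{1.6}$$

*In that case also $J_n(h_n/2)\to0$ in probability.*

(ii) *If $d\ge4$, there is such a sequence of distributions, with $\sigma^2=3/16$, and there are $h_n$ for which $EJ_n(h_n)\to0$, although $\liminf_n\Omega_n(h_n)>0$ and $\liminf_nEJ_n(h_n/2)>0$.*

For a fixed distribution with a density, connected support and nonconstant $m$, conditions (1.5) and (1.6) together reduce to (1.2).

The proof of Theorem 1 starts from an energy inequality of Caccioppoli type. Choosing a favorable shell in such an inequality is a known device for degenerate elliptic equations (see [7]). The case $d=3$ also uses the dyadic maximal inequality. The examples in Theorem 2 are electrical networks built on dyadic trees like those of branched transport [8]. The exponent arising here is $2/3$, and it meets the critical exponent $1-1/d$ of that theory at $d=3$. A related question, whether a stationary harmonic function for random conductances on a lattice must be constant, is studied by Bou-Rabee [9], who also constructs nonconstant examples. No theorem of these papers is used below.

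In what follows $\Delta\varphi$ stands for $\varphi(u)-\varphi(x)$, $|z|$ is the maximum norm of $z\in Z^d$, and $a\asymp b$ means $ca\le b\le Ca$. We write $p$ and $T$ for $p_1$ and $T_1$.

## § 2. Proofs of the Theorems

The first lemma is the standard covering lemma (see [1, 2, 6]).

**Lemma 1.** *If a Borel set $A$ has diameter at most $r$, then $\int_Ap_r^{-1}dF\le1/C_1$. If $A,A'$ are Borel sets and $S_{x,r}\subset A'$ for all $x\in A$, then*

$$\int_AT_r|\varphi|\,dF\le C\int_{A'}|\varphi|\,dF.\tag{2.1}$$

*Proof.* In the first case $p_r\ge C_1F(A)$ on $A$. Since $S_{u,r}$ is covered by a bounded number of sets of diameter $r$, it follows that $\int K((u-x)/r)p_r(x)^{-1}dF(x)\le C$ for all $u$. Fubini's theorem gives (2.1). ∎

**Lemma 2.** *Let $\delta(x)=E|m_n(x)-m(x)|$ and $\theta(x)=(1-F(S_{x,h}))^n$. Then, a.e. $(F)$,*

$$\delta\ge\theta|m|+(1-\theta)\frac{C_1}{C_2}|T_hm-m|.\tag{2.2}$$

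*Moreover, $EJ_n(h)\to B(h)$ as $n\to\infty$ with $h$ and the distribution fixed.*

*Proof.* Let $q=F(S_{x,h})>0$, and let $N$ be the number of $X_i$ in $S_{x,h}$. With probability $\theta$ we have $N=0$, and then $m_n(x)=0$. Given $N=k\ge1$, the $k$ observations in the window are iid., and the denominator of $m_n(x)$ lies between $C_1k$ and $C_2k$. For these observations and any constant $t$, the variables $K((X_i-x)/h)(Y_i-t)$ have mean $p_h(x)(T_hm(x)-t)/q$.

Take $t=m(x)$. Jensen's inequality and $p_h(x)\ge C_1q$ give (2.2).

Take $t=T_hm(x)$. The law of large numbers in $L_1$ gives $E|m_n(x)-T_hm(x)|\to0$. This expectation is at most $CT_h\varphi(x)$, where $\varphi(u)=E(|Y|\,|X=u)$. The bound is integrable by (2.1), so dominated convergence applies. ∎

Until the end of the proof of Theorem 1 we rescale so that $h=1$ and $M=1$. We let $\varepsilon$ be any positive number with $\int\delta\,dF=EJ_n(1)\le\varepsilon$. Since $m$ need not be square integrable, we work with

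$$g=m\,I_{(|m|\le2T|m|)}.$$

Where $g\ne m$ we have $|Tm-m|\ge|m|/2$. Hence (2.2) gives

$$|g-m|\le C\delta.\tag{2.3}$$

The measure $d\Pi=K(u-x)\,dF(u)\,dF(x)$ is symmetric in $(x,u)$, because $K$ is even. For $z\in Z^d$ let $D_z=z+[0,1)^d$ and $D_z^*=z+[-1,2)^d$, and put

$$w(z)=\int_{D_z^*}|m|\,dF,\qquad e(z)=\iint_{x\in D_z}(\Delta g)^2d\Pi,\qquad b(z)=\int_{D_z}p\,|g|\,|Tg-g|\,dF.$$

For $\Lambda\subset Z^d$, we write $w(\Lambda),e(\Lambda),b(\Lambda)$ for the sums over $\Lambda$. Note that $w(Z^d)\le3^d$.

**Lemma 3.** *We have $\sum_ze(z)^{1/2}\le C$ and $\sum_zb(z)^{1/2}\le C\varepsilon^{1/2}$. For $0<r\le1$,*

$$\Omega(r)\le C\varepsilon+C\sum_ze(z)^{1/2}.\tag{2.4}$$

*Proof.* On $D_z$ we have $pT|m|\le C_2w(z)$, and so $p|g|\le2C_2w(z)$. By the symmetry of $\Pi$,

$$e(z)\le4\int_{D_z^*}g^2p\,dF\le C\sum_{|y-z|\le1}w(y)^2.$$

This gives the first assertion.

At points of $D_z$ where $g\ne0$ we also have $p|Tm-m|\le3C_2w(z)$. By (2.2),

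$$p|g||Tm-m|=\theta|g|\cdot p|Tm-m|+p|g|\cdot(1-\theta)|Tm-m|\le Cw(z)\delta\quad\text{on }D_z.$$

Since $|Tg-g|\le|Tm-m|+T|g-m|+|g-m|$, it follows from (2.1) and (2.3) that

$$b(z)\le Cw(z)\int_{D_z^*}\delta\,dF.$$

The Cauchy–Schwarz inequality now gives the second assertion.

By (2.1) and (2.3), replacing $m$ by $g$ changes $\Omega(r)$ by at most $C\varepsilon$. Consider the part $x\in D_z$ of the resulting integral, and put $r_0=1/(3d)$.

If $r\ge r_0$, then by the Cauchy–Schwarz inequality, (1.1) and Lemma 1 this part is at most

$$\Big(\frac{C_2}{C_1}e(z)\Big)^{1/2}\Big(\int_{D_z}\frac{dF}{p_r}\Big)^{1/2}\le Ce(z)^{1/2}.$$

If $r<r_0$, divide $D_z$ into $(3d)^d$ cubes $A$ of side $r_0$, and discard those with $F(A)=0$. Let $A'$ be the closed concentric cube of side $3r_0$; its diameter is at most 1. Let $t$ be the $F$-mean of $g$ over $A'$. By (2.1), the part $x\in A$ is at most

$$\int_A\big(|g-t|+T_r|g-t|\big)dF\le C\int_{A'}|g-t|\,dF\le C\Big(\iint_{A'\times A'}(\Delta g)^2dF\,dF\Big)^{1/2}\le C\sum_{|y-z|\le1}e(y)^{1/2}.$$

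Summation over $A$ and $z$ proves (2.4). ∎

Let $\mathcal D_k$ be the partition of $Z^d$ into dyadic cubes of side $l=2^k$, and define

$$a_k=\sum_{Q\in\mathcal D_k}\big(l^de(Q)\big)^{1/2}.$$

These numbers are finite by Lemma 3, and $a_0\le a_1\le\cdots$ by the Cauchy–Schwarz inequality. In view of (2.4), we have to estimate $a_0$.

**Lemma 4.** *For all $k\ge0$, with $l=2^k$,*

$$a_k\le C\big(l^{(d-3)/2}+l^{d/2}\varepsilon^{1/2}\big).\tag{2.5}$$

*If $d=3$, then for all $s\ge0$,*

$$a_0+\dots+a_s\le Ca_s^{1/3}+C(8^s\varepsilon)^{1/2}.\tag{2.6}$$

*Proof.* Let $Q\in\mathcal D_k$. Denote by $Q_j$ the set of lattice points within distance $j$ of $Q$ in the maximum norm. The set $Q^*=Q_{2l}$ is a union of $5^d$ cubes of $\mathcal D_k$. It contains the disjoint shells $\Gamma_j=Q_{j+1}\setminus Q_j$, $1\le j\le l$.

Fix such a $j$ and let $V=\bigcup_{z\in Q_j}D_z$. By the symmetry of $\Pi$,

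$$\frac12\iint_{V\times V}(\Delta g)^2d\Pi=\int_Vp\,g\,(g-Tg)\,dF+\iint_{x\in V,\ u\notin V}g(x)\,\Delta g\,d\Pi.$$

If $g(x)\Delta g>0$, then $|g(x)|<|g(u)|$. Hence in all cases

$$g(x)\Delta g\le|g(x)g(u)|^{1/2}|\Delta g|.$$

In the last integral, $u$ lies in some $D_z$ with $z\in\Gamma_j$. By the Cauchy–Schwarz inequality, the part $u\in D_z$ is at most $C_2^{1/2}v(z)$, where

$$v(z)=w(z)e(z)^{1/2}.$$

Since $D_z^*\subset V$ for $z\in Q$, we obtain

$$e(Q)\le2b(Q^*)+C\sum_{z\in\Gamma_j}v(z),\qquad1\le j\le l.\tag{2.7}$$

Call $Q$ *good* if $e(Q)>0$, $e(Q^*)\le4\cdot25^de(Q)$ and $4b(Q^*)\le e(Q)$. Every other cube satisfies

$$e(Q)^{1/2}\le\frac{e(Q^*)^{1/2}}{2\cdot5^d}+2b(Q^*)^{1/2}.$$

Also $\sum_Qe(Q^*)^{1/2}\le5^d\sum_Qe(Q)^{1/2}$ and $\sum_Qb(Q^*)^{1/2}\le5^d\sum_zb(z)^{1/2}$. As $a_k<\infty$, Lemma 3 yields

$$a_k\le2\sum_{Q\in\mathcal D_k\text{ good}}\big(l^de(Q)\big)^{1/2}+Cl^{d/2}\varepsilon^{1/2}.\tag{2.8}$$

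For a good cube, (2.7) becomes

$$e(Q)\le C\sum_{z\in\Gamma_j}v(z),\qquad1\le j\le l.\tag{2.9}$$

Some $j$ satisfies both $w(\Gamma_j)\le3w(Q^*)/l$ and $e(\Gamma_j)\le3e(Q^*)/l$. For this $j$,

$$e(Q)\le Cw(\Gamma_j)e(\Gamma_j)^{1/2}\le Cl^{-3/2}w(Q^*)e(Q)^{1/2}.$$

Since $\sum_Qw(Q^*)\le15^d$, (2.5) follows from (2.8).

Now let $d=3$. Here we use all the shells. By (2.9), $\sum_{z\in\Gamma_j}\min\{v(z)/e(Q),1\}\ge c$ for each $j$. Sum over $j$ and multiply by $(le(Q))^{1/2}$. For every good $Q$ this gives

$$\big(l^3e(Q)\big)^{1/2}\le C\sum_{z\in Q^*}l^{1/2}\min\big\{v(z)e(Q)^{-1/2},\ e(Q)^{1/2}\big\}.\tag{2.10}$$

Only points with $e(z)>0$ contribute. For such a point let $P_k(z)$ be the cube of $\mathcal D_k$ containing it, and put

$$\rho(z)=\max_{0\le k\le s}\frac{8^k}{e(P_k(z))}.$$

If $Q\in\mathcal D_k$ is good, $k\le s$ and $z\in Q^*$, then $P_k(z)\subset Q^*$, and so $e(Q)\ge c\,8^k/\rho(z)$. Furthermore, the minimum in (2.10) is at most the geometric mean $v(z)^{1/2}$. The term of $z$ in (2.10) is therefore at most

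$$C\min\big\{2^{k/2}v(z)^{1/2},\ 2^{-k}v(z)\rho(z)^{1/2}\big\}.$$

For each $k$, the point $z$ belongs to $Q^*$ for 125 cubes $Q$. Summing two geometric series, we have $\sum_k\min\{2^{k/2}\alpha,2^{-k}\beta\}\le C\alpha^{2/3}\beta^{1/3}$ for $\alpha,\beta\ge0$. With Hölder's inequality this gives

$$\sum_{k=0}^s\ \sum_{Q\in\mathcal D_k\text{ good}}\big(8^ke(Q)\big)^{1/2}\le C\sum_zw(z)^{2/3}\big(e(z)\rho(z)^{1/2}\big)^{1/3}\le C\Big(\sum_ze(z)\rho(z)^{1/2}\Big)^{1/3}.\tag{2.11}$$

Let $P\in\mathcal D_s$ and $t>0$. The set $\{z\in P:\rho(z)>t^2\}$ is covered by the maximal dyadic cubes $P'\subset P$ with $e(P')<\#P'/t^2$. These are disjoint, so the sum of $e$ over this set is at most $8^s/t^2$. Hence

$$\sum_{z\in P}e(z)\rho(z)^{1/2}\le\int_0^\infty\min\{e(P),8^st^{-2}\}\,dt=2\big(8^se(P)\big)^{1/2}.$$

The last sum in (2.11) is thus at most $2a_s$. Together with (2.8) this proves (2.6). ∎

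*Proof of Theorem 1.* It is enough to prove $\Omega(r)\le C\Phi_d(\varepsilon)$, since we may then let $\varepsilon$ decrease to $EJ_n(1)$. By (2.1) we always have $\Omega(r)\le C$, so we may assume $\varepsilon\le8^{-4}$. By (2.4) it remains to show that $a_0\le C\Phi_d(\varepsilon)$.

For $d=1,2$, choose $l=2^k$ with $l\le\varepsilon^{-1/3}<2l$. Then (2.5) gives $a_0\le a_k\le C\varepsilon^{(3-d)/6}$, as required.

For $d=3$, there is nothing to prove if $a_0\le\varepsilon^{3/4}$. Otherwise let $t\ge1$ be the largest integer with $8^{2t}\le\varepsilon^{-1/2}$. For $s\le2t$,

$$(8^s\varepsilon)^{1/2}\le\varepsilon^{1/4}\le a_0^{1/3}\le a_s^{1/3}.$$

Put $A_s=a_0+\dots+a_s$. By (2.6), $A_s^3\le C(A_s-A_{s-1})$ for $1\le s\le2t$. Hence

$$A_{s-1}^{-2}-A_s^{-2}\ge2(A_s-A_{s-1})A_s^{-3}\ge c.$$

Summing over $t<s\le2t$, we get $A_t^{-2}\ge ct$. Since $A_t\ge ta_0$,

$$a_0\le Ct^{-3/2}\le C\Phi_3(\varepsilon).$$

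This proves (1.3). The assertion about $B(h)$ follows from Lemma 2 on letting $n\to\infty$. ∎

For Theorem 2 we need two trees which reach every cell of a grid but stay apart. Let $d\ge2$ and $\mathbf 1=(1,\dots,1)$. For $j\ge0$ let $\tau_j=8\cdot2^{\lfloor j/d\rfloor}$, and let $s_j$ be $\tau_j$ times the unit vector of the coordinate $1+(j\bmod d)$. Start with $y_0=4\cdot\mathbf 1$, $R_0^+=\{0\}$, $R_0^-=\{y_0\}$, and define

$$y_{j+1}=y_j+s_j,\qquad R_{j+1}^+=R_j^+\cup(R_j^++s_j)\cup[0,s_j],\qquad R_{j+1}^-=R_j^-\cup(R_j^-+s_j)\cup[y_j,y_{j+1}].$$

The two new segments, and their later translates, are said to have *level* $j$.

**Lemma 5.** *For $d\ge2$, the distance between $R_j^+$ and $R_j^-$ in the maximum norm is at least 4.*

*Proof.* By induction, the coordinate of $y_j$ in the direction of $s_j$ is $\tau_j-4$. Also, coordinatewise,

$$0\le x\le y_j-4\cdot\mathbf 1\ \text{ on }R_j^+,\qquad4\cdot\mathbf 1\le x\le y_j\ \text{ on }R_j^-.$$

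Suppose the lemma holds for $j$. The set $R_j^+\cup R_j^-$ and its translate are separated by a gap of 4 in the direction of $s_j$. Now take any other coordinate. It vanishes on $[0,s_j]$ and is at least 4 on $R_{j+1}^-$. On $[y_j,y_{j+1}]$ it equals that of $y_j$, and on $R_{j+1}^+$ it is smaller by at least 4. So the lemma holds for $j+1$. ∎

*Proof of Theorem 2.* By scaling we may take $h=1$.

*Step 1. Chains.* Let $U_\xi$ be the uniform distribution on $S_{\xi,0.01}$, which we call the ball of $\xi$. For a finite measure $\mu$ put

$$\mathcal E_\mu(\varphi)=\frac12\iint(\Delta\varphi)^2K(u-x)\,d\mu(u)\,d\mu(x).$$

Clearly $\mathcal E_{\mu+\mu'}\ge\mathcal E_\mu+\mathcal E_{\mu'}$. A *chain* of weight $\lambda$ is a measure $\gamma=\lambda\sum_{i=0}^tU_{\xi_i}$ whose *nodes* satisfy $\|\xi_i-\xi_{i-1}\|\le0.8$. By (1.1) and the Cauchy–Schwarz inequality,

$$\Big|\int\varphi\,dU_{\xi_t}-\int\varphi\,dU_{\xi_0}\Big|^2\le\frac{t}{C_1\lambda^2}\,\mathcal E_\gamma(\varphi).\tag{2.12}$$

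The *contact* at $x$ is the following chain of weight 1 on the segment from $x$ to $x+4\cdot\mathbf 1$. Let $o$ be the midpoint and $\omega=\mathbf 1/\|\mathbf 1\|$. The four middle nodes are

$$o-\omega,\qquad o-0.2\,\omega,\qquad o+0.2\,\omega,\qquad o+\omega.$$

The outer two are joined to the ends of the segment by a bounded number of further nodes. The pair $o\pm0.2\,\omega$ is called the *bridge* of the contact.

*Step 2. The distribution of $X$.* Let $k\ge1$ and $L=2^k$. We define a measure $\mu_0$ of total mass $H$, and two *poles* $\xi^+,\xi^-$.

If $d=1$, let $\mu_0$ be the sum of the contacts at $0,4,\dots,4(L-1)$, and let $\xi^+=0$, $\xi^-=4L$. Then $H\asymp L$.

If $d\ge2$, call the $L$ subset sums of $s_0,\dots,s_{k-1}$ the *leaves*. They are distinct points of $8Z^d$. Put a contact at each leaf. On each segment of level $j$ in $R_k^+$ or $R_k^-$ put a chain with spacing $1/2$ and weight

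$$\lambda_j=G^{1/2}2^{2j/3},\qquad\text{where}\quad G=\sum_{j=0}^{k-1}2^{j(1/d-1/3)}\ge1.$$

Let $\mu_0$ be the sum of all these chains, and let $\xi^+=0$, $\xi^-=y_k$. There are $L2^{-j}$ segments of level $j$, and $\tau_j\asymp2^{j/d}$. Hence

$$H\asymp L+L\sum_{j<k}2^{-j}\tau_j\lambda_j\asymp LG^{3/2}.\tag{2.13}$$

In both cases put

$$\mu=\mu_0+HU_{\xi^+}+HU_{\xi^-},\qquad F=\mu/(3H).$$

Then $F$ has a bounded density of compact support.

Call a family of bridges a *cut* if the nodes can be divided into a positive class containing $\xi^+$ and a negative class containing $\xi^-$, so that these bridges are exactly the pairs from different classes at distance less than $1.2$. For $d=1$, each bridge is a cut by itself.

For $d\ge2$, the $L$ bridges together form a cut. Take as positive the nodes on $R_k^+$ and on the first halves of the contacts. The two trees are separated by Lemma 5, and different contacts are at distance at least 4. Each point of $R_k^-$ has a coordinate in $4+8Z$, while the first halves of the contacts have all coordinates in $[0,2]+8Z$. Each point of $R_k^+$ has a coordinate in $8Z$, while the second halves have all coordinates in $[2,4]+8Z$. This proves the claim.

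The coordinates of a bridge node lie in $[1.8,2.2]+4Z$. So, for every $d$, such a node is at distance at least $1.8$ from the poles and from the nodes of all other chains.

*Step 3. The regression function.* Let $m$ minimize $\mathcal E_\mu$ among the functions with values in $[-1,1]$ which equal $\pm1$ on the ball of $\xi^\pm$. A minimizer exists, because $\mathcal E_\mu$ is convex and continuous on this closed, bounded, convex subset of $L_2(\mu)$. Let $Y=\pm1$ with $E(Y|X)=m(X)$, and write $\mathcal E=\mathcal E_\mu(m)$. We claim that

$$\mathcal E\asymp1/L\quad(d=1),\qquad\mathcal E\asymp L\quad(d\ge2).\tag{2.14}$$

For $d=1$, the step function that drops by $2/L$ at each bridge gives the upper bound. Adding the increments over the $L$ contacts and using (2.12), we get $4\le CL\mathcal E$, which is the lower bound.

For $d\ge2$, the function equal to $\pm1$ on the balls of the two classes gives $\mathcal E\le4C_2L$. For the lower bound, note that each leaf determines a route from $\xi^+$ to $\xi^-$: along segments of $R_k^+$, through its contact, and along segments of $R_k^-$. By the recursive construction, a segment of level $j$ is used by $2^j$ routes. Along each route the increments of $\int m\,dU_\xi$ add up to $-2$. Average over the $L$ routes, and apply (2.12) and the Cauchy–Schwarz inequality:

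$$4\le\frac{C\mathcal E}{L^2}\Big(L+\sum_{j<k}L2^{-j}\cdot\frac{4^j\tau_j}{\lambda_j^2}\Big)\le\frac{C\mathcal E}{L}.$$

This proves (2.14).

*Step 4. The bias at window size 1.* Put

$$\iota(x)=\int(m(x)-m(u))K(u-x)\,d\mu(u).$$

Truncation to $[-1,1]$ does not increase $\mathcal E_\mu$, so $m$ is also a minimizer without the restriction on its range. Hence $\iota=0$ a.e. $(\mu)$ off the balls of the poles. Since $|m|\le1$, we have $\pm\iota\ge0$ on the ball of $\xi^\pm$. Since $K$ is even, $\int\iota\,d\mu=0$ and $\int m\iota\,d\mu=\mathcal E$. The integral of $\iota$ over the ball of $\xi^\pm$ is therefore $\pm\mathcal E/2$.

On these two balls $\int K(u-x)\,d\mu(u)\ge C_1H$. Consequently

$$B(1)\le\frac{\mathcal E}{3C_1H^2}.\tag{2.15}$$

*Step 5. The lower bounds.* For a bridge $\beta=\{\xi,\xi'\}$ put $\operatorname{osc}(\beta)=\iint|\Delta m|\,dU_\xi\,dU_{\xi'}$. Given a cut, integrate $\iota$ over the union of the balls of its positive class. The pairs inside this union cancel, and only the bridges remain. Thus

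$$\mathcal E/2\le C_2\sum_{\beta\text{ in the cut}}\operatorname{osc}(\beta).\tag{2.16}$$

Let $W$ be the union of the two balls of a bridge $\beta$. The restriction of $\mu$ to $W$ is $\nu=U_\xi+U_{\xi'}$. By the end of Step 2, $\int K(u-x)\,d\mu(u)\le C$ on $W$. So the part $x\in W$ of $\Omega(1)$ is at least $c\operatorname{osc}(\beta)/H$.

The diameter of $W$ is at most $0.42$, and its distance from the rest of the support is at least $0.78$. Hence, on $W$, the operator $T_{1/2}$ involves only $\nu$, and all its kernel values lie in $[C_1,C_2]$. Let $t$ be a median of $m$ under $\nu$. Let $\chi=\operatorname{sign}(m-t)$, with its value on $\{m=t\}$ chosen in $[-1,1]$ so that $\int\chi\,d\nu=0$. Then $\Delta\chi\,\Delta m\ge0$, and

$$\begin{aligned}2C_2\int|m-T_{1/2}m|\,d\nu&\ge\frac12\iint\Delta\chi\,\Delta m\,K(2(u-x))\,d\nu\,d\nu\\&\ge\frac{C_1}2\iint\Delta\chi\,\Delta m\,d\nu\,d\nu=2C_1\int|m-t|\,d\nu\ge2C_1\operatorname{osc}(\beta).\end{aligned}$$

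Summing over all bridges, we conclude that

$$\min\{\Omega(1),B(1/2)\}\ge\frac cH\sum_\beta\operatorname{osc}(\beta).\tag{2.17}$$

There are $L$ disjoint cuts when $d=1$, and one cut when $d\ge2$. Also $G\asymp L^{1/6}$ for $d=2$, $G=k$ for $d=3$, and $G\asymp1$ for $d\ge4$. From (2.13)–(2.17) we obtain:

| $d$ | upper bound for $B(1)$ | lower bound for $\Omega(1)$ and $B(1/2)$ |
|---|---|---|
| $1$ | $CL^{-3}$ | $cL^{-1}$ |
| $2$ | $CL^{-3/2}$ | $cL^{-1/4}$ |
| $3$ | $CL^{-1}$ | $c(\log L)^{-3/2}$ |
| $\ge4$ | $CL^{-1}$ | $c$ |

Taking the least $k\ge1$ for which the upper bound is at most $\varepsilon$, we get (1.4). ∎

*Proof of Theorem 3.* Since $J_n\le1$, convergence to zero in probability and in the mean are equivalent. Let $q(x)=F_n(S_{x,h_n})$, and let $N$ be the number of $X_i$ in this ball. Then

$$\frac1{1+nq}\le E\frac1{1+N}\le\min\Big\{1,\frac1{nq}\Big\}.$$

When $N\ge1$, the weights of the $Y_i$ in $m_n(x)$ are at most $C_2/(C_1N)$. The sum of their squares lies between $1/N$ and $C_2/(C_1N)$. Splitting $Y_i-m(x)$ into $m(X_i)-m(x)$ and $Y_i-m(X_i)$, and conditioning as in Lemma 2, we find

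$$EJ_n(h_n)\le C\,\Omega_n(h_n)+C\int\min\{1,(nq)^{-1/2}\}\,dF_n.$$

So (1.5) and (1.6) are sufficient.

Conversely, given $X_1,\dots,X_n$, the mean of $(m_n(x)-m(x))^2$ is at least $\sigma^2/N$ if $N\ge1$. If $N=0$ it equals $m(x)^2$, and $m(x)\ge E(Y^2|X=x)\ge\sigma^2$. As $|m_n-m|\le1$,

$$EJ_n(h_n)\ge\sigma^4\int\frac{dF_n}{1+nq}.$$

Hence (1.6) is necessary. For $d\le3$, Theorem 1 shows that $EJ_n(h_n)\to0$ implies (1.5), and also $\Omega_n(h_n/2)\to0$. By Fubini's theorem and Lemma 1,

$$\int\frac{F_n(S_{x,h_n})}{F_n(S_{x,h_n/2})}\,dF_n(x)\le C.$$

By Markov's inequality, (1.6) then passes from $h_n$ to $h_n/2$. This proves (i).

For (ii), take the distributions of Theorem 2 with $h=1$ and $\varepsilon=1/i$, $i\ge2$. Replace $Y$ by a $\{0,1\}$-valued response with regression function $(2+m)/4$. Its conditional variance is at least $3/16$, and $B$ and $\Omega$ are divided by 4. By Lemma 2, if $i=i(n)$ tends to infinity slowly enough, then (ii) holds with $h_n=1$. ∎

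**Remark.** For $d\ge4$ the failure also occurs within one distribution. Let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing. Then there are a distribution with $|Y|=1$, under which $X$ has a density, and window sizes $h_i\to0$, such that $B(h_i/2)>0$ and $B(h_i)\le\psi(B(h_i/2))$ for all $i$.

To see this, let $c_0$ be the constant in (1.4). Put $\alpha_1=1/2$, $\psi_i=\min\{1,\psi(c_0\alpha_i)\}$ and $\alpha_{i+1}=\min\{\alpha_i/2,\psi_i/12\}$. Fix unit cubes at mutual distances greater than 1. In the $i$-th cube place, with mass $\alpha_i$, the example of Theorem 2 for $\varepsilon=\psi_i/3$, scaled to a window size $h_i<1/i$. Take $h_i$ so small that the example fits in its cube and every earlier component has bias at most $\psi_i/3$ at $h_i$. This is possible because $B(r)\to0$ as $r\to0$ for any fixed distribution, by (2.1) and approximation of $m$ by continuous functions of compact support. Spread any remaining mass uniformly on one more cube, with $m=0$ there. Then

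$$B(h_i/2)\ge c_0\alpha_i,\qquad B(h_i)\le\tfrac23\psi_i+2\sum_{j>i}\alpha_j\le\psi_i\le\psi(B(h_i/2)).$$

## References

[1] Devroye, L. P. & Wagner, T. J., Distribution-free Consistency Results in Nonparametric Discrimination and Regression Function Estimation, *Ann. Statist.*, **8** (1980), 231–239.

[2] Spiegelman, C. & Sacks, J., Consistent Window Estimation in Nonparametric Regression, *Ann. Statist.*, **8** (1980), 240–246.

[3] Stone, C. J., Consistent Nonparametric Regression, *Ann. Statist.*, **5** (1977), 595–645.

[4] Sun Dongchu, Necessary Conditions of $L_1$-Convergence of Kernel Regression Estimators, *Chin. Ann. of Math.*, **8B** (4) (1987).

[5] Ditzian, Z. & Runovskii, K., Averages and $K$-Functionals Related to the Laplacian, *J. Approx. Theory*, **97** (1999), 113–139.

[6] Aldaz, J. M., A Characterization of the Uniform Strong Type $(1,1)$ Bounds for Averaging Operators, arXiv:1902.11080 (2019).

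[7] Bella, P. & Schäffner, M., Local Boundedness and Harnack Inequality for Solutions of Linear Nonuniformly Elliptic Equations, *Comm. Pure Appl. Math.*, **74** (2021), 453–477.

[8] Xia, Q., Optimal Paths Related to Transport Problems, *Commun. Contemp. Math.*, **5** (2003), 251–279.

[9] Bou-Rabee, A., Stationary Harmonic Functions on Lattices Are Constant, arXiv:2611.39828 (2026).
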